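# Window Codes: Unbiased Prefix Estimation with Optimal Near-Relative Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector search on SSDs prunes candidates with short codes held in memory. Split-RaBitQ estimates the inner product $\beta$ of two unit vectors without bias from a prefix of $D_m$ bits, with error $O(1/\sqrt{D_m})$. This bound does not decrease as the vectors approach each other, although their squared distance $2(1-\beta)$ does. We introduce *window codes*, which store a few consecutive binary digits of each projected coordinate, taken at a random depth. For any fixed $s>1/2$, their prefixes give exactly unbiased estimates whose error has leading term
$$O\Bigl((1-\beta)\log^{s}\tfrac{4}{1-\beta}\big/\sqrt{D_m}\Bigr)$$
at every $\beta$. We also prove an integral inequality that constrains the error of every sketch, biased or not. It rules out $s=1/2$ and determines, up to a constant factor, which monotone relative errors are possible. For slowly varying relative errors, it shows that the leading constant of window codes is asymptotically optimal.

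## 1 Introduction

A nearest-neighbor index that outgrows memory can keep its vectors on SSD and retain a short code for each. The codes decide which vectors are worth reading, so their accuracy governs the I/O cost. In RaBitQ-SSD, Xu et al. [1] retain the first $D_m$ bits of the RaBitQ code [2]. Their main theorem gives an unbiased estimate of the inner product $\beta$, with sub-Gaussian error of order $1/\sqrt{D_m}$.

This order is optimal for the worst $\beta$ [3, 4]. Pruning, however, compares distances, and an additive bound says little once $1-\beta<1/\sqrt{D_m}$. Recent quantizers improve the constants or the running time [5–10], but their bounds shrink at best like $(1-\beta)^{1/2}$. Li's estimator [11] has standard deviation of order $(1-\beta)^{3/4}/\sqrt{D_m}$. The factor $1-\beta$ itself is available when $\beta$ is roughly known in advance [4]. It is also available over a fixed range of distances, at a cost logarithmic in that range [12, 13].

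An index is built before its queries are known. We therefore ask what one prefix can guarantee at all distances together. Our contributions are as follows.

- We construct window codes (§3). They keep the exact unbiasedness, the adjustable prefix length and the table-lookup evaluation of Split-RaBitQ. Their error bound implies a bound of the form in [1] and is relative up to a logarithmic factor.
- We prove a matching limit for arbitrary sketches (§4). It includes the leading constant when the relative error varies slowly with the distance.
- For an unchanged Split-RaBitQ index, we prove a tail bound with the factor $(1-\beta)^{3/4}$ (§2.3).

The gain is in the dependence on $\beta$. For $\beta$ bounded away from $1$ we claim only the same order as [1]. All results are theoretical and assume exact arithmetic.

## 2 Preliminaries

### 2.1 Sketches and Distance Scales

Let $o,q\in\mathbb R^D$, $D\ge2$, be the normalized residuals of a data vector $o_r$ and a query $q_r$ about a centroid $c$. Put $\beta=\langle o,q\rangle$ and $\theta=\|o-q\|=\sqrt{2(1-\beta)}$. We have
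$$\|o_r-q_r\|^2=(\|o_r-c\|-\|q_r-c\|)^2+2\|o_r-c\|\,\|q_r-c\|\,(1-\beta),\tag{1}$$
so a relative error bound for $1-\beta$ is also one for the squared distance. For $o\ne q$, the *octave* $j=j(\beta)\ge1$ is the integer with $2^{1-j}<\theta\le2^{2-j}$.

An *$m$-bit sketch* uses a random seed that is independent of $o$ and $q$. Its encoder maps $o$ and the seed to $m$ bits. Its decoder maps these bits, $q$ and the seed to an estimate $\widehat\beta$. Probabilities are over the seed. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Split-RaBitQ and Its Error Bound

Let $P$ be a Haar-distributed orthogonal matrix, $x=\sqrt D\,P^{-1}o$ and $y=\sqrt D\,P^{-1}q$. Split-RaBitQ keeps $\operatorname{sign}(x_i)$ for $i\le D_m\le D$, together with the scalar $\|x\|_1$.

**Lemma 2.1** (Theorem 3.1 of [1]). *The estimator $\widehat\beta=\frac{D}{D_m\|x\|_1}\sum_{i\le D_m}\operatorname{sign}(x_i)y_i$ has mean $\beta$. There is a constant $c_1>0$ such that, for $0<\epsilon\le\sqrt{D_m}/3$,*
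$$\Pr\bigl\{|\widehat\beta-\beta|>\epsilon/\sqrt{D_m}\bigr\}\le2e^{-c_1\epsilon^2}.$$

### 2.3 A Better Decoder for the Sign Prefix

The same bits support the estimator of Dong, Charikar and Li [14] and Li [11], which those works study for independent projections:
$$\widehat\beta_{\rm sgn}=1-\frac{2}{D_m\,\mathbb E|x_1|}\sum_{i\le D_m}|y_i|\,\mathbf 1\{x_iy_i<0\}.$$

**Proposition 2.2.** *The estimator $\widehat\beta_{\rm sgn}$ is unbiased, and for every $\epsilon>0$,*
$$\Pr\Bigl\{|\widehat\beta_{\rm sgn}-\beta|>C(1-\beta)^{3/4}\frac{\epsilon}{\sqrt{D_m}}+C(1-\beta)^{1/2}\frac{\epsilon^2}{D_m}\Bigr\}\le2e^{-\epsilon^2}.$$

Appendix A.5 has the proof. Two problems remain.

**Problem 1: limited resolution.** Vectors at distance much less than $1/D_m$ usually share the whole sign prefix. Resolving them calls for different bits (§3).

**Problem 2: the price of each scale.** Different distances compete for the same bits. To judge a code, we need to know which combinations of accuracies are possible (§4).

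## 3 Window Codes

### 3.1 The Window Design

Fix an integer $B\ge2$. A *$B$-regular profile* is a probability vector $p=(p_1,p_2,\dots)$ with
$$e^{-2/B^2}p_a\le p_{a+1}\le p_a\qquad(a\ge1).$$
Roughly, $p_j$ is the share of the bits spent on octave $j$. For every $s>1/2$, the profile $p_a\propto(a+sB^2)^{-2s}$ is $B$-regular.

**Seed.** The seed has three independent parts.

1. *Directions* $g_1,g_2,\dots\in\mathbb R^D$. They are either independent standard Gaussian vectors or the columns of $\sqrt D\,P$. We call the latter Haar directions.
2. *Dithers* $U_1,U_2,\dots$, independent and uniform on $[0,1)$.
3. A uniform $V\in[0,1)$, which determines *depths* $a_1,a_2,\dots$. To form $V_i$, flip the $l$-th binary digit of $V$ whenever the $l$-th least significant bit of $i-1$ is $1$. Let $a_i$ be the index $a$ with $\sum_{b<a}p_b\le V_i<\sum_{b\le a}p_b$.

The $V_i$ are a randomized van der Corput sequence. Each is uniform, so each $a_i$ has law $p$.

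**Encoding.** Write $\tilde x$ for the real number $x$ clipped to $[-B,B]$, and put $\Delta_a=B\,2^{1-a}$ for $a\in\mathbb Z$. With $x_i=\langle g_i,o\rangle$, the $i$-th *window* is the $B$-bit number
$$\lfloor \tilde x_i/\Delta_{a_i}+U_i\rfloor \bmod 2^B.$$
The code lists the windows in order. A prefix of $D_m=BM$ bits holds the first $M$ windows, and the encoder need not know $M$.

**Estimation.** Let $r_a(z)=\operatorname{dist}(z,2\Delta_a\mathbb Z)$ and
$$H_a(z,v)=\tfrac12\bigl(r_{a-B+1}(z)^2-r_a(z)^2\bigr)+v\bigl(r_{a-B+1}(z)-r_a(z)\bigr).$$
For a query, put $y_i=\langle g_i,q\rangle$, $v_i=|y_i-\tilde y_i|$ and
$$\hat z_i=\Delta_{a_i}\bigl(\lfloor \tilde x_i/\Delta_{a_i}+U_i\rfloor-\lfloor \tilde y_i/\Delta_{a_i}+U_i\rfloor\bigr).$$
With the data-independent constant $\mu=\mathbb E[x_1\tilde x_1]$, the estimator is
$$\widehat\beta_{D_m}=1-\frac{1}{(B-1)\mu M}\sum_{i=1}^M\frac{H_{a_i}(\hat z_i,v_i)}{p_{a_i}}.\tag{2}$$
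The function $H_a(\cdot,v)$ has period $2^B\Delta_a$, so the stored window suffices to evaluate its summand. Given tables built from $q$, an estimate takes $M$ lookups and no per-vector scalar. For $B=2$, the entry $H_a$ equals $2\Delta_a(\Delta_a+v)$ if the windows of $o$ and $q$ differ by $2$ modulo $4$, and it is zero otherwise.

### 3.2 An Error Bound from the Prefix

A window whose grid is much coarser than $\theta$ almost always contributes zero. A window whose period is much shorter than $\theta$ contributes very little. The other windows number about $BMp_j=D_mp_j$, and each behaves nearly like an unquantized projection.

**Theorem 3.1** (Window estimator). *Let $p$ be $B$-regular and let $D_m$ be a positive multiple of $B$. For all unit vectors $o,q$, the estimator $\widehat\beta_{D_m}$ is unbiased, and it equals $1$ if $o=q$. For $o\ne q$, put $n=D_m\,p_{j(\beta)}$. With Gaussian directions, for every $\epsilon>0$,*
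$$\Pr\Bigl\{|\widehat\beta_{D_m}-\beta|>(1-\beta)\Bigl[\Bigl(2+\frac CB\Bigr)\frac{\epsilon}{\sqrt n}+CB^3\,\frac{\epsilon^2}{n}\Bigr]\Bigr\}\le2e^{-\epsilon^2}.\tag{3}$$
*With Haar directions and $D_m\le BD$, the same holds with $2e^{-\epsilon^2/2}$ on the right.*

Appendix A contains the proof.

**Comparison.** Regularity gives $(1-\beta)/p_{j(\beta)}\le2/p_1$. For $\epsilon\le\sqrt{D_m}$, the width in (3) is therefore at most $CB^3p_1^{-1}\epsilon/\sqrt{D_m}$. So any fixed $B$ and $p$ give the guarantee of Lemma 2.1 over its whole range of $\epsilon$.

Now take $B=2$ and $p_a\propto(a+4s)^{-2s}$, and let $\ell=\log_2\frac4{1-\beta}\ge j(\beta)$. The width becomes
$$O_s\Bigl((1-\beta)\Bigl[\ell^{s}\frac{\epsilon}{\sqrt{D_m}}+\ell^{2s}\frac{\epsilon^2}{D_m}\Bigr]\Bigr).$$
Throughout the same range of $\epsilon$, this improves Lemma 2.1 by the factor $(1-\beta)^{1-o(1)}$ as $\beta\to1$.

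**Pruning.** The values of $\beta$ that lie within their own width (3) of $\widehat\beta_{D_m}$ form a confidence set. Inserting its supremum into (1) gives a lower bound on the distance with the same failure probability.

**Combining codes.** Window codes can supplement any unbiased estimator $\widehat\beta_0$. Take two further independent window estimates $\widehat\beta_1,\widehat\beta_2$ and a threshold $\tau$. Return $\widehat\beta_0$ if $\widehat\beta_1\le\tau$, and $\widehat\beta_2$ otherwise. By independence the result is unbiased. For $\beta$ bounded away from $\tau$, (3) makes the probability of the wrong branch exponentially small in the length of the first window code.

## 4 Optimality

### 4.1 A Limit for All Sketches

Call a function $w:(0,1)\to(0,\infty)$ *attainable* if there is a sequence of $m$-bit sketches, with $m\to\infty$ and dimensions $D\ge m$, that has the following property. For each compact $I\subset(0,1)$ there is a constant $A$, independent of $m$, such that
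$$\Pr\Bigl\{|\widehat\beta-\beta|>w(\beta)\frac{\epsilon}{\sqrt m}+A\frac{\epsilon^2}{m}\Bigr\}\le Ae^{-\epsilon^2}\tag{4}$$
for all unit $o,q$ with $\beta\in I$ and all $0<\epsilon\le\sqrt m/A$.

These sketches need not be unbiased, nested or efficient. Any stored scalars count toward $m$.

**Theorem 4.1** (Accuracy budget). *If $w$ is attainable and continuous almost everywhere, then*
$$\int_0^1\frac{\beta\ln(1/\beta)}{\bigl(w(\beta)+C(1-\beta)\bigr)^2}\,d\beta\le\frac{\ln2}{2}.$$

The proof, in Appendix B, lets the query diffuse away from the data vector. It bounds how well the code distinguishes diffusion time $t$ from time $\gamma t$, summed over all scales $t$.

### 4.2 Matching the Window Codes

**Corollary 4.2.** *Let $p_1\ge p_2\ge\dots>0$ and $w_p(\beta)=(1-\beta)/\sqrt{p_{j(\beta)}}$.*

*(a) Some constant multiple of $w_p$ is attainable if and only if $\sum_jp_j<\infty$. In that case window codes attain one.*

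*(b) If $p$ is a $B$-regular profile, the infimum of the $\lambda$ for which $\lambda w_p$ is attainable lies between $2-C/B$ and $2+C/B$.*

By (a), a multiple of $(1-\beta)\ell^s$ is attainable exactly when $s>1/2$. By (b), the leading constant of Theorem 3.1 is optimal up to $O(1/B)$. Letting $B\to\infty$ also shows that the constant $(\ln 2)/2$ in Theorem 4.1 cannot be lowered.

## 5 Related Work

**Vector quantization.** RaBitQ [2], EDEN [5], TurboQuant [6] and block-sphere quantization [7] quantize a rotated vector and estimate inner products linearly in $q$. Guarantees for fast transforms appear in [8–10]. Alon and Klartag [3] bound the space needed for additive error. For correlated Gaussian samples, Hadar et al. [4] determine the sharp worst-case risk. They also reach variance $(1+o(1))(1-\beta^2)^2/(2m\ln2)$ when $\beta$ is approximately known or can be learned by interaction.

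**Relative-error sketches.** Over $L$ fixed octaves, relative error $\xi$ with failure probability $\delta$ takes $O(L\xi^{-2}\log(1/\delta))$ bits for large $L$, by rounding a linear sketch [12]. Sketches tailored to individual scales go back to [13]. Lower bounds of this order, with unspecified constants, are known from streaming [15, 16]. Thus it is classical that costs add over scales up to constants. To our knowledge, the exact constant in the converse is new. So is a fixed-length prefix code that is exactly unbiased and has near-relative error at all distances.

**Techniques.** Discarding high-order digits is the idea of universal quantization [17] and of modulo quantizers for mean estimation [18]. Estimator (2) combines it with randomized telescoping [19] and a version of the classical sawtooth expansion of the square (see [20]). Its mean identity extends the one behind [11, 14]. The interpolation in Lemma B.1 follows the semigroup method used for Harnack inequalities [21].

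## 6 Conclusion

A prefix of $D_m$ bits can give an unbiased distance estimate with near-relative error at every scale. The attainable monotone profiles are exactly the summable ones, and window codes have the asymptotically best constant for slowly varying profiles. We leave open the exact constant for rapidly varying profiles and the practical value of the codes in an SSD index.

## A Analysis of Window Codes

If $o=q$, every $\hat z_i$ is zero and $\widehat\beta_{D_m}=1$. Assume from now on that $o\neq q$, and write $j=j(\beta)$. In §A.1 and §A.2 we consider one window at a fixed depth $a\ge1$ and drop the index $i$. Put
$$z=\tilde x-\tilde y,\qquad W=|x-y|/\theta,\qquad G=\tfrac12z^2+v|z|.$$

For both kinds of direction, $g$ is rotation invariant. Hence $x$ and $y$ have the same law, $\mathbb E[y\mid x]=\beta x$, and $W$ is distributed as $|x|$. In both cases
$$\mathbb EW^2=1,\qquad \mathbb EW^{2k}\le(2k-1)!!\le2^kk!.$$
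In particular, $1\ge\mu\ge1-\mathbb E[x^2\mathbf 1\{|x|>B\}]\ge1-3/B^2$.

If $z\ne0$, then
$$|z|+v\le|x-y|.\tag{5}$$
For $|y|\le B$, this holds because $v=0$ and clipping is 1-Lipschitz. For $y>B$, the condition $z\neq0$ forces $x<B$, so $|z|+v=y-\tilde x\le y-x$. The case $y<-B$ is symmetric. It follows that $0\le G\le(x-y)^2/2$ in all cases.

### A.1 Mean of a Table Entry

Let $T_a=H_a(\hat z,v)/(1-\beta)$ and $T=G/(1-\beta)$.

**Lemma A.1.** *We have $T_a\ge0$, $\mathbb ET=\mu$ and $\sum_{a\ge1}\mathbb ET_a=(B-1)\mu$.*

*Proof.* The lattices $2\Delta_a\mathbb Z$ are nested, so $r_{a-B+1}\ge r_a$ and $T_a\ge0$.

Whenever $v>0$, the numbers $z$ and $\tilde y-y$ have the same sign or $z=0$. So $v|z|=z(\tilde y-y)$, and
$$G=\tfrac12(\tilde x^2-\tilde y^2)-y\tilde x+y\tilde y.$$
Taking expectations gives $\mathbb EG=0-\beta\mu+\mu$, that is, $\mathbb ET=\mu$.

Between consecutive multiples of $\Delta_a$, both $r_a$ and $r_{a-B+1}$ are affine with slope $\pm1$. The quadratic terms in $H_a(\cdot,v)$ cancel there, so $H_a(\cdot,v)$ is affine on each such closed interval. Given $g$, the variable $\hat z$ has mean $z$ and takes values only at the ends of such an interval containing $z$. Therefore $\mathbb E[H_a(\hat z,v)\mid g]=H_a(z,v)$.

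Finally, $|z|\le2B$ gives $r_a(z)=|z|$ for $a\le0$, while $r_a(z)\to0$ as $a\to\infty$. The sum $\sum_{a\ge1}H_a(z,v)$ telescopes in steps of $B-1$ and equals $(B-1)G$. Tonelli's theorem completes the proof. ∎

### A.2 Moments of a Table Entry

Put $\lambda_a=p_j/p_a$ and $\Lambda_a=\max(1,\lambda_a)$.

**Lemma A.2.** *For every integer $k\ge1$,*
$$\sum_{a\ge1}\Lambda_a^k\,\mathbb ET_a^k\le C^kk!\,B,\qquad\text{and}\qquad\sum_{a\ge1}\Lambda_a^2\operatorname{Var}T_a\le2B+C.$$

*Proof.* Let $s_a=\Delta_a/\theta$, and let $J$ be the integer with $1/2<s_J\le1$. Then $2^{J-a-1}<s_a\le2^{J-a}$. Since $B/2\le s_j<B$, we have $j\le J\le j+B$. Regularity gives
$$\Lambda_a\le e^{4/B}\quad(a\le J+B),\qquad\Lambda_{J+B+l}\le e^{2+l/2}\quad(l\ge1).\tag{6}$$

*A pointwise bound.* If $|z|\le\Delta_a$, then $|\hat z|\le\Delta_a$ and $T_a=0$. Otherwise $|\hat z|\le2|z|$, so
$$r:=r_{a-B+1}(\hat z)\le\min(2|z|,\,2^{B-1}\Delta_a).$$
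By (5), $H_a(\hat z,v)\le r(r/2+v)\le r|x-y|$. Dividing by $1-\beta=\theta^2/2$ gives
$$T_a\le W\min(4W,\,2^Bs_a)\,\mathbf 1\{W>s_a\}.\tag{7}$$

*Coarse depths.* For $a<J$, (7) and the Cauchy–Schwarz and Markov inequalities give
$$\mathbb ET_a^k\le4^k(\mathbb EW^{4k})^{1/2}\Pr\{W>s_a\}^{1/2}\le C^kk!\,2^{a-J}.$$

*Fine depths.* For $a=J+B+l$ with $l\ge1$, (6) and (7) give $\Lambda_aT_a\le e^2(\sqrt e/2)^lW$.

Since $\sqrt e<2$, all depths outside $[J,J+B]$ together contribute at most $C^kk!$ to the first sum. Taking $k=2$, they contribute at most $C$ to the second.

*Central depths.* Let $J\le a\le J+B$. By (7), $\mathbb ET_a^k\le8^kk!$. With (6), this proves the first claim.

For the second, we compare $T_a$ with $T$. If $z=0$, both vanish. Suppose $0<|z|\le2^{B-1}\Delta_a$. Then also $|\hat z|\le2^{B-1}\Delta_a$, so $r_{a-B+1}(\hat z)=|\hat z|$. Using $|\hat z-z|\le\Delta_a$, $r_a\le\Delta_a$ and (5), we get
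$$|H_a(\hat z,v)-G|\le2\Delta_a|x-y|+\Delta_a^2,\qquad\text{so}\qquad|T_a-T|\le4s_aW+2s_a^2.$$
In the remaining case $W>2^{B-1}s_a$, and so $|T_a-T|\le4W^2\le8W^3/(2^Bs_a)$. Altogether,
$$\|T_a-T\|_{L^2}\le C\delta_a,\qquad\delta_a:=2^{J-a}+2^{a-J-B}\le2.$$

Since $0\le T\le W^2$, we have $\operatorname{Var}T\le3-\mu^2\le2+6/B^2$. Hence $\operatorname{Var}T_a\le2+6/B^2+C\delta_a$. There are $B+1$ central depths, their $\delta_a$ sum to at most $4$, and $\Lambda_a^2\le1+C/B$ by (6). Summing proves the second claim. ∎

### A.3 Depth Counts and Concentration

**Lemma A.3.** *Let $N_a=\#\{i\le M:a_i=a\}$ and $\nu_a=Mp_a$. Almost surely, $|N_a-\nu_a|\le C\ln(2+\nu_a)$ for all $a$.*

*Proof.* As $i$ runs through $2^l$ consecutive values, the first $l$ digits of $V_i$ take every pattern once. So the number of points $V_1,\dots,V_M$ in a dyadic interval is within $1$ of $M$ times its length.

Choose $l$ with $2^l\le M<2^{l+1}$, and consider the interval of length $p_a$ that defines depth $a$. Take its maximal dyadic subintervals of length at least $2^{-l}$. There are at most two of each length, hence at most $C\ln(2+\nu_a)$ in total. The remainder lies in at most two dyadic intervals of length $2^{-l}$, and it contributes at most $4$ to each of $N_a$ and $\nu_a$. ∎

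**Lemma A.4.** *Let $\xi_i=F_i(g_i,U_i)$, $i\le M$, be centered, where the $F_i$ are fixed functions. Suppose that $\sum_i\mathbb E|\xi_i|^k\le\frac{k!}{2}\Sigma\, b^{k-2}$ for all integers $k\ge2$. Then*
$$\Pr\Bigl\{\Bigl|\sum_i\xi_i\Bigr|>\sqrt{2\Sigma}\,\epsilon+b\epsilon^2\Bigr\}$$
*is at most $2e^{-\epsilon^2}$ for Gaussian directions, and at most $2e^{-\epsilon^2/2}$ for Haar directions.*

*Proof.* Put $u=\sqrt{2\Sigma}\,\epsilon+b\epsilon^2$. Bernstein's inequality [22, Theorem 2.10], in its moment-generating form, gives
$$\inf_{t>0}e^{-tu}\prod_i\mathbb Ee^{t\xi_i}\le e^{-\epsilon^2},$$
and likewise for $-\xi_i$. This settles the Gaussian case.

For Haar directions we use the Brascamp–Lieb inequality on the rotation group [23]: for nonnegative functions $f_i$ of distinct columns,
$$\mathbb E\prod_if_i(g_i)\le\prod_i\bigl(\mathbb Ef_i(g_i)^2\bigr)^{1/2}.$$
It holds on $SO(D)$, and hence on both components of $O(D)$. Apply it to $f_i(g_i)=\mathbb E[e^{t\xi_i/2}\mid g_i]$. By Jensen's inequality,
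$$e^{-tu/2}\,\mathbb Ee^{t\sum_i\xi_i/2}\le\Bigl(e^{-tu}\prod_i\mathbb Ee^{t\xi_i}\Bigr)^{1/2}.$$
Each one-sided bound is therefore replaced by its square root. ∎

### A.4 Proof of Theorem 3.1

Let $T^{(i)}=H_{a_i}(\hat z_i,v_i)/(1-\beta)$, $S=\sum_{i\le M}\lambda_{a_i}T^{(i)}$ and $\nu=Mp_j=n/B$. By (2),
$$\frac{1-\widehat\beta_{D_m}}{1-\beta}=\frac{S}{(B-1)\mu\nu}.\tag{8}$$

*Unbiasedness.* Each $a_i$ has law $p$ and is independent of $(g_i,U_i)$. Lemma A.1 gives
$$\mathbb ES=M\sum_ap_a\lambda_a\mathbb ET_a=(B-1)\mu\nu.$$
So (8) has mean $1$.

*Error bound.* Condition on $V$, which fixes the depths. Note that $\nu_a=\nu/\lambda_a$. The function $\lambda\mapsto\lambda\ln(2+\nu/\lambda)$ is increasing, so $\lambda_a\ln(2+\nu_a)\le\Lambda_a\ln(2+\nu)$ when $\lambda_a\le1$. The same inequality is immediate when $\lambda_a>1$. By Lemmas A.2 and A.3,
$$|\mathbb E[S\mid V]-\mathbb ES|\le\sum_a|N_a-\nu_a|\lambda_a\mathbb ET_a\le CB\ln(2+\nu)\le C\Bigl(\frac{\sqrt n}{B}+B^3\Bigr).\tag{9}$$
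The last step uses $\ln(2+\nu)\le C(1+n^{1/4})$ and $2Bn^{1/4}\le\sqrt n/B+B^3$.

Lemma A.3 also gives $N_a\le\nu_a+C(1+\sqrt{\nu_a})\le(1+1/B)\nu_a+CB$. Hence, for $k\ge1$,
$$N_a\lambda_a^k\le\bigl((1+1/B)\nu+CB\bigr)\Lambda_a^k.$$
By Lemma A.2, the conditional variances of the summands of $S$ add up to at most
$$\Sigma:=(2+C/B)\,n+CB^2.$$
Their centered absolute $k$-th moments add up to at most $C^kk!\,(n+B^2)$. So Lemma A.4 applies with this $\Sigma$ and an absolute constant $b$.

We may assume $\epsilon^2\ge\ln2$, since otherwise the claim is trivial. Outside an event of the probability stated in the theorem, Lemma A.4 and (9) give
$$|S-\mathbb ES|\le(2+C/B)\sqrt n\,\epsilon+CB^3\epsilon^2.$$
Finally, $\mathbb ES=(1-1/B)\mu n\ge n/(1+C/B)$. Dividing by $\mathbb ES$, using (8) and averaging over $V$ yields (3). ∎

### A.5 Proof of Proposition 2.2

Almost surely, $2|y|\mathbf 1\{xy<0\}=|y|-y\operatorname{sign}(x)$. This has mean $(1-\beta)\mathbb E|x|$, which proves unbiasedness. Hölder's inequality gives $\mathbb E|x|\ge1/\sqrt3$.

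Project $g$ onto a plane containing $o$ and $q$. The length $R$ of the projection is independent of its direction, which is uniform. Given $R$, the event $xy<0$ has probability $\arccos(\beta)/\pi\le\theta/2$. On this event, $|y|\le|x-y|\le R\theta$. Hence
$$\mathbb E\bigl[|y|^k\mathbf 1\{xy<0\}\bigr]\le C^kk!\,\theta^{k+1}.$$
Apply the Haar case of Lemma A.4 to the $D_m$ centered summands, with $\Sigma=CD_m\theta^3$, $b=C\theta$, and $\sqrt2\,\epsilon$ in place of $\epsilon$. ∎

## B Analysis of Arbitrary Sketches

Let $X,Z$ be independent standard Gaussian vectors in $\mathbb R^D$, independent of the seed, and put
$$Y_t=e^{-t}X+\sqrt{1-e^{-2t}}\,Z.$$
We run the sketch on $o=X/\|X\|$ and $q=Y_t/\|Y_t\|$, and write $\beta_t=\langle o,q\rangle$. Let $\mathsf P_t$ be the joint law of the seed, the code and $Y_t$. The estimate $\widehat\beta$ is a function of this triple.

### B.1 Information across Scales

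**Lemma B.1.** *For every $m$-bit sketch, every dimension and every $\gamma>1$,*
$$\int_0^\infty \mathrm{KL}(\mathsf P_{\gamma t}\,\|\,\mathsf P_t)\,\frac{dt}{t}\le(\gamma-1-\ln\gamma)\,m\ln2.$$

*Proof.* Let $Q_t$ be the Ornstein–Uhlenbeck semigroup, with generator $L=\Delta-x\cdot\nabla$. Integrals over $\mathbb R^D$ are against the standard Gaussian measure.

*Conditioning.* Fix the seed and a code value of conditional probability $\pi>0$. The conditional density $f$ of $X$ is an indicator function divided by $\pi$. By reversibility, the conditional density of $Y_t$ is $f_t=Q_tf$. Put $I(t)=\int|\nabla f_t|^2/f_t$. De Bruijn's identity [21, Chapter 5] states that
$$\int_0^\infty I(t)\,dt=\int f\ln f=\ln(1/\pi).$$
Let $\bar I$ be the average of $I$ over the seed and the code. The code takes at most $2^m$ values, so $\int_0^\infty\bar I(t)\,dt\le m\ln2$.

*Interpolation.* Let $\phi$ be a bounded measurable function of the triple, viewed for now as a function of its last argument. For $s\in[0,1]$, define
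$$\rho(s)=s+(\gamma-1)s^2,\qquad u_s=\ln Q_{t(1-s)}e^{\phi},\qquad\Psi(s)=\int u_s\,f_{t\rho(s)}.$$
The function $\Psi$ is continuous on $[0,1]$, because the semigroup is strongly continuous and $f$ and $\phi$ are bounded. For $0<s<1$, both factors are smooth with bounded spatial derivatives, and $\partial_su_s=-t(Lu_s+|\nabla u_s|^2)$. Integrating by parts and completing the square,
$$\begin{aligned}\Psi'(s)&=-t\int\Bigl[(\rho'(s)-1)\,\nabla u_s\cdot\nabla f_{t\rho(s)}+|\nabla u_s|^2f_{t\rho(s)}\Bigr]\\&\le\frac t4(\rho'(s)-1)^2\,I(t\rho(s))=t(\gamma-1)^2s^2\,I(t\rho(s)).\end{aligned}$$

*Averaging.* The endpoint values are $\Psi(1)=\int\phi f_{\gamma t}$ and $\Psi(0)=\int f\ln Q_te^\phi$. Average over the seed and the code, and apply Jensen's inequality to the average of $\Psi(0)$. This gives
$$\mathbb E_{\mathsf P_{\gamma t}}\phi-\ln\mathbb E_{\mathsf P_t}e^\phi\le t(\gamma-1)^2\int_0^1s^2\,\bar I(t\rho(s))\,ds.$$
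By the Donsker–Varadhan formula, the supremum of the left side over $\phi$ is $\mathrm{KL}(\mathsf P_{\gamma t}\|\mathsf P_t)$. Integrating the right side against $dt/t$ gives
$$(\gamma-1)^2\int_0^1\frac{s^2}{\rho(s)}\,ds\int_0^\infty\bar I(t)\,dt\le(\gamma-1-\ln\gamma)\,m\ln2.\qquad∎$$

### B.2 Concentration of the Sampled Inner Product

**Lemma B.2.** *There is an absolute constant $C_0$ such that, for $t>0$ and $0<u\le1/C_0$,*
$$\Pr\{|\beta_t-e^{-t}|>C_0(1-e^{-t})u\}\le8e^{-Du^2}.$$

*Proof.* Write $b=e^{-t}$ and $Y=Y_t$. The vectors $Z_\pm=(X\pm Y)/\sqrt{2(1\pm b)}$ are independent standard Gaussians. The identity
$$2\|X\|\|Y\|(1-\beta_t)=\|X-Y\|^2-(\|X\|-\|Y\|)^2$$
gives
$$\frac{1-\beta_t}{1-b}=\frac{1}{\|X\|\|Y\|}\Bigl(\|Z_-\|^2-\frac{2(1+b)\langle Z_+,Z_-\rangle^2}{(\|X\|+\|Y\|)^2}\Bigr).$$
For $u\le1$, Bernstein's inequality puts each of $\|X\|^2$, $\|Y\|^2$, $\|Z_-\|^2$ and $\langle Z_+,Z_-\rangle$ within $CDu$ of its mean, except with probability $2e^{-Du^2}$. If all four bounds hold and $u$ is below an absolute constant, the displayed ratio is $1+O(u)$. ∎

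### B.3 Proof of Theorem 4.1

Fix $t>0$ such that $w$ is continuous at $b=e^{-t}$, and fix any $w_*>w(b)+C_0(1-b)$.

*Accuracy near time $t$.* Take a small compact interval around $b$. Condition on $(X,Y_{t'})$ and apply (4) on that interval with $\epsilon=u\sqrt m$. Combine this with Lemma B.2 and $D\ge m$. By continuity of $w$, and because $Au^2=o(u)$, there are constants $u_0,A'>0$, independent of $m$, such that
$$\mathsf P_{t'}\{|\widehat\beta-e^{-t'}|>w_*u\}\le A'e^{-mu^2}\qquad(|t'-t|\le u_0,\ 0<u\le u_0).\tag{10}$$

*Distinguishing two times.* Let $\gamma>1$ be so close to $1$ that $(\gamma-1)t\le u_0$ and $(b-b^\gamma)/w_*\le u_0$. Take $0<u<(b-b^\gamma)/w_*$, and let $\mathcal E=\{\widehat\beta<b-w_*u\}$. By (10), $\mathsf P_t(\mathcal E)\le A'e^{-mu^2}$. Since $b^\gamma<b-w_*u$, (10) also gives $\mathsf P_{\gamma t}(\mathcal E)\to1$ as $m\to\infty$. The data-processing inequality gives
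$$\mathrm{KL}(\mathsf P_{\gamma t}\|\mathsf P_t)\ge\mathsf P_{\gamma t}(\mathcal E)\ln\frac1{\mathsf P_t(\mathcal E)}-\ln2.$$
Letting $m\to\infty$ and then $u\uparrow(b-b^\gamma)/w_*$, we obtain
$$\liminf_{m\to\infty}\frac1m\mathrm{KL}(\mathsf P_{\gamma t}\|\mathsf P_t)\ge\frac{(b-b^\gamma)^2}{w_*^2}.$$

*Summing over scales.* As $\gamma\downarrow1$, the ratio $(b-b^\gamma)^2/(\gamma-1-\ln\gamma)$ tends to $2t^2b^2$. Since $w_*$ was arbitrary, for almost every $t$ we have
$$\liminf_{\gamma\downarrow1}\,\liminf_{m\to\infty}\frac{\mathrm{KL}(\mathsf P_{\gamma t}\|\mathsf P_t)}{m(\gamma-1-\ln\gamma)}\ge\frac{2t^2b^2}{(w(b)+C_0(1-b))^2}.$$
By Lemma B.1 and two applications of Fatou's lemma, the integral of the right side against $dt/t$ is at most $\ln2$. Substituting $b=e^{-t}$ proves the theorem with $C=C_0$. ∎

### B.4 Proof of Corollary 4.2

*Necessity.* Suppose that $\lambda w_p$ is attainable. On octave $j$,
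$$\lambda w_p(\beta)+C_0(1-\beta)\le(\lambda+C_0\sqrt{p_1})\,\frac{1-\beta}{\sqrt{p_j}}.$$
For $j\ge2$, this octave is the set $2^{1-2j}<1-\beta\le2^{3-2j}$. The integral of $\beta/(1-\beta)$ over it is $2\ln2-6\cdot4^{-j}$. Since $\ln(1/\beta)\ge1-\beta$, Theorem 4.1 gives
$$\frac{\ln2}{2}\,(\lambda+C_0\sqrt{p_1})^2\ge\sum_{j\ge2}p_j\,(2\ln2-6\cdot4^{-j})\ge2\ln2\,\Bigl(\sum_{j\ge1}p_j-2p_1\Bigr).$$
Hence $\sum_jp_j<\infty$. If $p$ is a $B$-regular profile, then $p_1\le1-e^{-2/B^2}\le2/B^2$, and the same inequality gives $\lambda\ge2-C/B$.

*Sufficiency.* The upper bound in (b) is Theorem 3.1 with Gaussian directions. For (a), suppose that $\sum_jp_j<\infty$, and put $p'_a=\max_{b\le a}p_be^{-(a-b)/2}$. Then
$$p'_a\ge p_a,\qquad e^{-1/2}p'_a\le p'_{a+1}\le p'_a,\qquad\sum_ap'_a\le C\sum_ap_a.$$
After normalization, $p'$ is a $2$-regular profile. By Theorem 3.1, its window code attains a constant multiple of $w_p$. ∎
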